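# Menu-Dependent Regret Frontiers for Online Routing with Repayment Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing system offers only certain menus of reward and resource use. Against a comparator that repays its resource pressure every $W$ rounds, the worst-case cost over all menus is known to be $\Theta(\sqrt{WT})$. We ask what a given system costs. For every family of menus, with $K$ constraints and time-varying budgets, the minimax cost is within a factor $O(K)$ of $\inf_\varepsilon\{W\Gamma(\varepsilon)+\varepsilon T\}$. Here $\Gamma(\varepsilon)$ is the radius of the smallest convex set that has every menu as a Minkowski summand up to error $\varepsilon$. Semialgebraic families have exactly three possible rates, $0$, $\Theta(W)$ and $\Theta(\sqrt{WT})$, while general families realize every intermediate exponent. When only feasibility changes, the hardest catalog of $n$ routes costs $\Theta(\min\{\sqrt{WT},Wn^2\})$. For one constraint, a single controller that is not told the family attains its minimax cost up to a universal factor and an additive $O(W)$. By contrast, on one two-route instance with attainable cost $O(W)$, a virtual queue pays $\Omega(\sqrt{WT})$ at every fixed stepsize.

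## 1 Introduction

Routes enter and leave the feasible set as links fail and inventories drain. Anonymous (2027) evaluates a router in this setting against the best action sequence on the same visited states that balances its budget in each window of $W$ rounds. In their *exact-L1 game*, the learner sees all current candidate values before acting. The minimax weighted sum of regret and violation is $0$ at $W=1$ and $\Theta(\sqrt{WT})$ for $W\ge2$.

The instance behind that lower bound has a constant feasible set. Its difficulty comes from a reward that wanders over a grid, and the grid becomes finer as $T$ grows. It therefore says little about a network whose coefficients are fixed and whose feasible set moves. This leaves a basic question: *which property of a routing system makes repayment costly, and what does changing feasibility cost by itself?*

The answer is geometric. Let $z$ be the learner's accumulated shortfall relative to the comparator, and let $P$ be the current menu of outcomes. Suppose $z$ lies in a convex set $Z$ that splits as $Z=Q+\operatorname{conv}P$. The learner can write $z=q+x$ and play $x$. Whichever $y\in P$ the comparator later prefers, the new shortfall $q+y$ is again in $Z$. A small set that splits off every menu thus gives a small cost. We show that, once approximate splitting is allowed, this is the only way the cost can be small.

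**Contributions.** **(i)** We characterize the minimax cost of every menu family, at every window and horizon, up to a factor $O(K)$. **(ii)** We evaluate the characterization, obtaining a trichotomy for semialgebraic families and the tight cost of changing feasibility. **(iii)** For one constraint, we give an explicit formula and one controller that attains it for all families simultaneously.

## 2 Related Work

Three strands are closest: (1) window benchmarks, (2) instance-dependent rates, and (3) balancing games and error diffusion.

**(1) Window benchmarks.** Liakopoulos et al. (2019) introduced window-feasible comparators. Braverman et al. (2025) proved matching bounds for a windowed benchmark under bandit feedback, and Anonymous (2027) did so for the exact-L1 game. Both lower bounds use random-walk rewards, a device we adapt in Appendix E. Balseiro et al. (2023) obtain a square-root rate for periodic inputs. These rates do not improve for restricted menus.

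Braverman et al. (2026) obtain horizon-free regret $O(B\sqrt{\log F})$ against $F$ experts whose cumulative spending stays within $B$ of a schedule. They assume fractional play and enforce a hard budget. We penalize violation instead and use integral actions. Our comparator ranges over all window-safe sequences, so $\log F$ would grow with $T$ even on a fixed catalog.

**(2) Instance-dependent rates.** With stochastic arrivals, finitely many request types permit bounded regret (Arlotto & Gurvich, 2019; Vera & Banerjee, 2021), and general distributions give a spectrum of rates (Besbes et al., 2025). Our menus are adversarial and may depend on past actions. The trichotomy is analogous to the classification of partial-monitoring games (Bartók et al., 2014). Extracting a potential from an arbitrary good learner is in the spirit of Srebro et al. (2011).

**(3) Balancing games and error diffusion.** Zonotopes govern balancing games with finitely many vectors (Lagarias, 1977; Bárány, 1979), and summands of polytopes are classical (Shephard, 1963). Bounded tracking error is known for finite collections of polytopes, and for certain infinite collections with finitely many face normals (Adler et al., 2005; Bernstein et al., 2016; see also Le Roux et al., 2017). The qualitative boundedness in Theorem 3(b) is close to these results, and we borrow their reachable convex sets and Carathéodory rounding. What we add is a two-sided, finite-horizon characterization for arbitrary families, including those with unbounded cost.

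Several other ingredients are known. Steering toward a hindsight response comes from approachability (Blackwell, 1956; Bernstein & Shimkin, 2015). The counter rule in Appendix E is a version of greedy carpooling (Fagin & Williams, 1983; Ajtai et al., 1998). The adaptive partitions in Appendix F follow Birman & Solomjak (1967).

## 3 Menu Families and Their Frontier

### 3.1 The Exact-L1 Game on a Family

In round $t$ the learner sees a finite set of candidates. Each has reward $r\in[0,1]$ and consumption $c\in\mathbb R_+^K$ with $\|c\|_2\le1$. The learner also sees a budget $b_t\succeq0$, and a candidate's *pressure* is $g_t=c-b_t$.

We identify a candidate with its outcome $x=(r,-c)\in\mathbb R^{K+1}$, with coordinates indexed $0,\dots,K$. The *menu* $P_t$ is the set of these outcomes. It always contains the fallback $0$.

Split the rounds into consecutive windows of length $W$, the last possibly shorter. A sequence $y_t\in P_t$ is *window-safe* if its pressures sum to a nonpositive vector in each window. Let $y^{(W)}$ be a window-safe sequence of largest reward. The learner's actions $x_t\in P_t$ incur

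$$\mathrm{Cost}=\Big[\sum_t \big(r(y^{(W)}_t)-r(x_t)\big)\Big]_+ +\frac12\Big\|\Big[\sum_t g_t(x_t)\Big]_+\Big\|_2 .$$

**Definition 1 (Family game).** A *family* $\mathcal F$ is any set of menus containing the outage menu $\{0\}$. The environment chooses $P_t\in\mathcal F$ and $b_t\succeq0$, possibly as functions of earlier actions. We write $\mathfrak M_{T,W}(\mathcal F)$ for the infimum over randomized learners of the worst-case expected cost. Throughout, $2\le W\le T$.

The comparator and cost are those of Anonymous (2027). Their *normalized game* requires $\|g_t\|_2\le1$ and fallback pressure $\preceq-\frac12\mathbf 1$. Definition 1 instead keeps the arbitrary budgets of their routing model. Theorem 4 and Proposition 1 hold inside the normalized game.

Define the price set $\Lambda=[0,1]\times\{\lambda\in\mathbb R^K_+:\|\lambda\|_2\le\frac12\}$ and the monotone sublinear function

$$\ell(z)=\max_{w\in\Lambda}\langle w,z\rangle=[z_0]_++\tfrac12\|[z_{1:K}]_+\|_2 .$$

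Suppose $y_t\in\operatorname{conv}P_t$ is window-safe and earns at least as much as $y^{(W)}$. Since $(y_t-x_t)_{1:K}=g_t(x_t)-g_t(y_t)$ and $\sum_tg_t(y_t)\preceq0$,

$$\mathrm{Cost}\le\ell\Big(\sum_t(y_t-x_t)\Big).\tag{1}$$

### 3.2 Common Multiples and the Lower Bound

Write $h_A(w)=\max_{a\in A}\langle w,a\rangle$, so that $h_{A+B}=h_A+h_B$.

**Definition 2 (Common-multiple radius).** A compact convex set $Z\ni0$ is an *$\varepsilon$-multiple* of a menu $P$ if some compact convex $Q$, called a *complement*, satisfies

$$h_Z\le h_P+h_Q\le h_Z+\varepsilon\quad\text{on }\Lambda .$$

Put $\operatorname{rad}Z=\max_{z\in Z}\ell(z)$. Let $\Gamma(\varepsilon)$ be the infimum of $\operatorname{rad}Z$ over sets that are $\varepsilon$-multiples of every $P\in\mathcal F$. Finally, let

$$\Phi_{T,W}(\mathcal F)=\inf_{\varepsilon\ge0}\{W\,\Gamma(\varepsilon)+\varepsilon T\}.$$

The function $\Gamma$ is nonincreasing and depends only on the menus. We write $\Gamma(0+)\in[0,\infty]$ for its limit at zero.

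**Theorem 1 (Every learner yields a common multiple).** *For every family,*

$$\mathfrak M_{T,W}(\mathcal F)\ge\tfrac19\Phi_{T,W}(\mathcal F),\qquad \sup_T\mathfrak M_{T,W}(\mathcal F)\ge(W-1)\Gamma(0+).$$

*The first bound already holds on oblivious instances with $\|g_t\|_2\le1$.*

The proof reveals the budget late in each window, so that any chosen action becomes window-safe. The shortfalls reachable after $j$ windows then form an increasing chain of convex sets. The Minkowski average of this chain is the required multiple (Appendix B).

## 4 Register Routing: From a Common Multiple to a Certificate

### 4.1 A Controller That Uses Its Own Audit

The sketch in Section 1 ignores two difficulties: the comparator's choice is unknown until the window closes, and actions are integral. We handle the delay with one register for each position in the window. One further register handles the rounding. Below, $\Pi_t(z)$ denotes a point $z'\in Z_t$ minimizing $\ell(z-z')$.

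**Algorithm 1** Register routing with window audit

Initialize $a_1=\dots=a_W=u=0$ and $Z_0=\{0\}$. In round $t$, at position $i(t)$ of its window:

1. Observe $P_t$. Choose an $\varepsilon_t$-multiple $Z_t\supseteq Z_{t-1}$ of $P_t$, with complement $Q_t$.
2. Find $q_t\in Q_t$, $x_t\in P_t$ and $x'_t\in\operatorname{conv}P_t$ such that $a_{i(t)}+Ku\preceq(K+1)q_t+x_t+Kx'_t$.
3. Execute $x_t$ and set $u\leftarrow\Pi_t(q_t+x'_t)$.
4. If the window closes, solve the linear program for its best fractional window-safe plan $y$. For each round $s$ of the window, set $a_{i(s)}\leftarrow\Pi_s(q_s+y_s)$.

**Theorem 2 (Pathwise certificate).** *Step 2 is always feasible, and on every realized path*

$$\mathrm{Cost}\le(W+K)\operatorname{rad}Z_T+(K+1)\sum_t\varepsilon_t .$$

The proof is in Appendix C. Because the bound is pathwise, it covers feasible sets that depend on the controller's own actions.

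### 4.2 The Attainable Frontier

Use one common multiple in all rounds and combine Theorems 1 and 2.

**Corollary 1 (Frontier of every family).** *For every family,*

$$\tfrac19\,\Phi_{T,W}(\mathcal F)\le\mathfrak M_{T,W}(\mathcal F)\le(K+1)\,\Phi_{T,W}(\mathcal F),$$

$$(W-1)\,\Gamma(0+)\le\sup_T\mathfrak M_{T,W}(\mathcal F)\le(W+K)\,\Gamma(0+).$$

The cost is therefore bounded in $T$ exactly when $\Gamma(0+)<\infty$. In that case $\Gamma(0+)$ is the exact leading coefficient of the horizon-free cost as $W$ grows.

## 5 Evaluating the Frontier

### 5.1 Three Rates for Semialgebraic Systems

A *trade* of a menu $P$ is a nonzero difference $v-v'$ of two of its points such that, for some price $w$ with positive coordinates, the maximizers of $\langle w,\cdot\rangle$ on $\operatorname{conv}P$ form exactly the segment $[v,v']$. Let $D(\mathcal F)$ be the number of distinct lines spanned by trades of menus in $\mathcal F$. For $K=1$, this is the number of distinct rates at which reward is efficiently exchanged for resource.

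Call $\mathcal F$ *semialgebraic* if it equals $\{\{0,v_1,\dots,v_n\}:(v_1,\dots,v_n)\in\mathcal V\}$ for a semialgebraic set $\mathcal V$. Unavailable routes are encoded by $v_i=0$. This covers any finite catalog with arbitrary availability whose coefficients range over polytopes or are rational functions of inventory.

**Theorem 3 (Trichotomy).** *With constants depending only on $\mathcal F$:*

*(a) If $D(\mathcal F)=0$, then $\mathfrak M_{T,W}(\mathcal F)=0$.*

*(b) If $0<D(\mathcal F)<\infty$, then $\mathfrak M_{T,W}(\mathcal F)=\Theta(W)$, and it is at most $\frac34(W+K)D(\mathcal F)$.*

*(c) If $D(\mathcal F)=\infty$ and $\mathcal F$ is semialgebraic, then $\mathfrak M_{T,W}(\mathcal F)=\Theta(\sqrt{WT})$.*

The proof is in Appendix D. As an example, let a continuously varying request size scale both reward and consumption on a fixed catalog. This creates infinitely many menus but no new directions, so the cost stays bounded. In contrast, letting a lone resource-consuming route's reward range over any interval restores the square-root rate.

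### 5.2 The Cost of Changing Feasibility

A catalog is *static* if every candidate's reward and pressure are fixed and only availability changes.

**Theorem 4 (Static catalogs).** *In the normalized game, every static catalog of $n$ routes admits a deterministic learner with cost at most $W(n+1)^2/2$. For $n\ge4$, the largest minimax cost among such catalogs is*

$$\Theta\big(\min\{\sqrt{WT},\,Wn^2\}\big)$$

*with universal constants. The lower bound uses one constraint, a constant budget and oblivious availability.*

Changing feasibility thus has bounded cost on each fixed catalog. To reproduce the full worst-case rate, order $(T/W)^{1/4}$ routes are necessary and sufficient (Appendix E).

### 5.3 One Constraint: A Formula and a Family-Free Controller

Let $K=1$ and $f_P(s)=h_P(1-s,s/2)$ for $s\in[0,1]$. This function is convex, and its second derivative $f_P''$ is a measure on $(0,1)$. Call a closed dyadic interval $J\subseteq[0,1]$ *$\varepsilon$-heavy* if $|J|\,f_P''(J)>\varepsilon$ for some $P\in\mathcal F$. Put

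$$m(J)=1+\frac{\operatorname{dist}(J,\{0,1\})}{|J|},\qquad S(\varepsilon)=\sum_{J\ \varepsilon\text{-heavy}}m(J).$$

**Theorem 5 (Scalar frontier and simultaneous optimality).** *Let $K=1$. Up to universal constant factors, every family satisfies*

$$W+\mathfrak M_{T,W}(\mathcal F)\asymp W+\inf_{\varepsilon>0}\varepsilon\,\big(T+W S(\varepsilon)\big).$$

*Moreover, there are a universal constant $C$ and one deterministic controller, given only $T$ and $W$, such that on every path*

$$\mathrm{Cost}\le C\big(\mathfrak M_{T,W}(\mathcal F)+W\big)$$

*for every family $\mathcal F$ containing the realized menus.*

In particular, $\mathcal F$ may consist of just the menus in the controller's own log and the outage menu. The formula also shows that Theorem 3(c) needs its semialgebraic hypothesis.

**Corollary 2 (Intermediate exponents).** *Let $0<\alpha\le1$, and let $\mathcal A\subseteq[\frac12,1]$ have covering numbers of order $\delta^{-\alpha}$ at scale $\delta$. The family of a single unit-consumption route with reward in $\mathcal A$ has minimax cost $\Theta\big(W^{1/(1+\alpha)}T^{\alpha/(1+\alpha)}\big)$.*

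Both results are proved in Appendix F.

Retuning a virtual queue does not recover these guarantees. With exact coefficients, CVQ-Routing (Anonymous, 2027) maximizes $r-\lambda_tg_t$ and updates $\lambda_{t+1}=[\lambda_t+\eta g_t(x_t)]_+$ from $\lambda_1=0$.

**Proposition 1 (Separation from virtual queues).** *Let $W\ge8$ be even and let $T\ge16W$ be a multiple of $W$. There is a static two-route instance of the normalized game on which CVQ-Routing costs at least $\sqrt{WT}/128$ for every $\eta>0$.*

On the same instance, Theorem 4 gives cost at most $9W/2$. The proof is in Appendix G.

## 6 Discussion and Conclusion

The cost of a repayment window is set by how small a convex set can approximately split off all of a system's menus. The rate $\sqrt{WT}$ is the extreme case, in which nothing does substantially better than a Euclidean ball.

The results have four limits. The factor $K+1$ in Corollary 1 may not be necessary. Theorem 1 uses varying budgets, so for a general family with a prescribed budget only the upper bounds carry over. Simultaneous optimality is proved only for one constraint. Finally, all comparisons are on realized states, and we make no claim about a policy's own trajectory.

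# Appendix

## A Proof Map and Technical Lemmas

Appendices B and C prove the two halves of Corollary 1, and Appendix C uses Lemma 1. Appendices D and F estimate $\Gamma$ using Lemmas 2 and 3. Appendices E and G are direct arguments in the normalized game.

**Lemma 1 (Approximate containment).** *Let $A,B$ be compact convex sets with $h_A\le h_B+\varepsilon$ on $\Lambda$. Then each $a\in A$ has some $b\in B$ with $\ell(a-b)\le\varepsilon$. If $\varepsilon=0$, then $a\preceq b$.*

*Proof.* By the minimax theorem, $\min_{b\in B}\max_{w\in\Lambda}\langle w,a-b\rangle=\max_{w\in\Lambda}\{\langle w,a\rangle-h_B(w)\}\le\varepsilon$. Also, $\ell(z)=0$ implies $z\preceq0$. □

The next lemma is Blackwell's argument in the present notation.

**Lemma 2 (Balls).** *Every family has $\Gamma(\varepsilon)\le2/\varepsilon$.*

*Proof.* Let $Z$ be the Euclidean ball of radius $\rho$ about $0$. For $z\in Z$, let $x(z)$ maximize $\langle z,\cdot\rangle$ on $P$. Let $Q$ be the closed convex hull of the points $z-x(z)$, so that $Z\subseteq Q+\operatorname{conv}P$.

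Menus have squared diameter at most $3$, so $\|z+y-x(z)\|_2^2\le\rho^2+3$ for $y\in P$. Hence $Q+\operatorname{conv}P$ lies in the ball of radius $\rho+3/(2\rho)$. Prices in $\Lambda$ have norm at most $\sqrt5/2$. Taking $\rho=3\sqrt5/(4\varepsilon)$ gives an $\varepsilon$-multiple with $\operatorname{rad}Z=15/(8\varepsilon)$. □

For a closed interval $J$, let $J^*$ be the concentric open interval of length $3|J|$.

**Lemma 3 (Curvature transfer).** *Let $w:[0,1]\to\Lambda$ be affine and let $Z$ be an $\varepsilon$-multiple of $P$. Put $H=h_Z\circ w$ and $f=h_P\circ w$. Then*

$$\int_{(0,1)}\min\{s,1-s\}\,H''(ds)\le2\operatorname{rad}Z,$$

*and $H''(J^*)\ge f''(J)-2\varepsilon/|J|$ whenever $J^*\subseteq(0,1)$.*

*Proof.* The integral equals $H(0)-2H(\frac12)+H(1)$, and $0\le H\le\operatorname{rad}Z$.

For $J=[a,b]$, put $\Delta\phi=\phi(a-|J|)-\phi(a)-\phi(b)+\phi(b+|J|)$. For convex $\phi$, this is the integral against $\phi''$ of a trapezoid that equals $|J|$ on $J$ and vanishes outside $J^*$. Thus

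$$|J|\,\phi''(J)\le\Delta\phi\le|J|\,\phi''(J^*).$$

Write $H=f+h_Q\circ w-e$ with $0\le e\le\varepsilon$. Since $h_Q\circ w$ is convex, $\Delta H\ge\Delta f-2\varepsilon$. The claim follows. □

## B Lower Bound for Every Family

**Proof of Theorem 1.** Fix an integer $1\le k\le W-1$ and put $N=\lfloor T/W\rfloor$. Suppose a learner has expected cost at most $R$ on all the following oblivious instances.

**Episodes.** An episode $(P,y)$, with $y\in P\in\mathcal F$, occupies one window. Its first $k$ rounds have menu $P$ and budget $0$. Its other rounds have menu $\{0\}$ and budget $k\,c(y)/(W-k)$. Playing $y$ in the first $k$ rounds gives total pressure zero in the window. An instance consists of $N$ episodes, followed by rounds with menu $\{0\}$ and budget $0$.

Let $\sigma$ be a sequence of fewer than $N$ episodes. Let $\bar x(\sigma,P)\in\operatorname{conv}P$ be the learner's expected average action over the first $k$ rounds of a next episode $(P,y)$. It does not depend on $y$, which has not yet been revealed. Define

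$$z(\emptyset)=0,\qquad z(\sigma,(P,y))=z(\sigma)+y-\bar x(\sigma,P).$$

For a sequence $\sigma$ of $N$ episodes, form the random vector $\xi$ whose first coordinate is the learner's regret to the designated actions $y$ and whose other coordinates are the learner's total pressure. Then $\mathbb E\xi=k\,z(\sigma)$. The designated actions are window-safe, so $\mathrm{Cost}\ge\ell(\xi)$. Jensen's inequality gives $\ell(z(\sigma))\le R/k$.

**Reachable sets.** Let $A_j$ be the closed convex hull of $\{z(\sigma):|\sigma|=j\}$, which is compact. Appending the episode $(\{0\},0)$ leaves $z$ unchanged. Hence

$$\{0\}=A_0\subseteq A_1\subseteq\dots\subseteq A_N,\qquad\operatorname{rad}A_N\le R/k.$$

Fix $P\in\mathcal F$. For $j<N$, let $Q_j$ be the closed convex hull of $\{z(\sigma)-\bar x(\sigma,P):|\sigma|=j\}$. Then

$$A_j\subseteq Q_j+\operatorname{conv}P\subseteq A_{j+1}.$$

The first inclusion holds because $\bar x(\sigma,P)\in\operatorname{conv}P$. The second holds because every $y\in P$ defines an episode.

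**Averaging.** Put $Z=\frac1N\sum_{j<N}A_j$ and $Q=\frac1N\sum_{j<N}Q_j$. On $\Lambda$,

$$0\le h_P+h_Q-h_Z\le\frac1N\sum_{j<N}(h_{A_{j+1}}-h_{A_j})=\frac{h_{A_N}}N\le\frac R{kN}.$$

The set $Z$ does not depend on $P$, and $0\in Z\subseteq A_N$. Therefore

$$\Gamma\big(R/(kN)\big)\le R/k.\tag{2}$$

Take $k=\lfloor W/2\rfloor\ge W/3$. All pressures then have norm at most $1$. Since $T<2NW$, inequality (2) gives $\Phi_{T,W}\le3R+6R$.

Now take $k=W-1$ and any $R>\sup_T\mathfrak M_{T,W}$. Letting $N\to\infty$ in (2) gives $\Gamma(0+)\le R/(W-1)$. □

## C Proof of the Pathwise Certificate

**Feasibility of Step 2.** The sets $Z_t$ increase, so all registers lie in $Z_t$ at round $t$. So does $\zeta=(a_{i(t)}+Ku)/(K+1)$. By Lemma 1, $\zeta\preceq q_t+\bar x$ for some $q_t\in Q_t$ and $\bar x\in\operatorname{conv}P_t$.

Move $\bar x$ in the all-ones direction as far as $\operatorname{conv}P_t$ permits. The inequality persists, and $\bar x$ now lies in a face of dimension at most $K$. By Carathéodory's theorem, it is a convex combination of at most $K+1$ points of $P_t$. One of these, $x_t$, has weight at least $1/(K+1)$. Hence $(K+1)\bar x=x_t+Kx'_t$ with $x'_t\in\operatorname{conv}P_t$.

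**Telescoping.** Let $a^-,u^-$ be the register values read in round $t$. Their replacements are $a^+=\Pi_t(q_t+y_t)$ and $u^+=\Pi_t(q_t+x'_t)$. Step 2 gives

$$y_t-x_t\preceq(q_t+y_t)+K(q_t+x'_t)-a^--Ku^-=(a^+-a^-)+K(u^+-u^-)+e_t,$$

where $e_t=(q_t+y_t-a^+)+K(q_t+x'_t-u^+)$. Both $q_t+y_t$ and $q_t+x'_t$ lie in $Q_t+\operatorname{conv}P_t$, so Lemma 1 gives $\ell(e_t)\le(K+1)\varepsilon_t$.

Each register is replaced before it is read again. Summing over $t$ therefore gives, in terms of the final registers,

$$\sum_t(y_t-x_t)\preceq\sum_{i=1}^Wa_i+Ku+\sum_te_t.$$

Apply (1), together with the monotonicity and sublinearity of $\ell$. □

## D Trichotomy Proof

**Upper bounds.** Lemma 2 and Corollary 1 give the upper bound in (c).

Suppose $D=D(\mathcal F)<\infty$. On each trade line, choose a vector $u$ whose length is the supremum of the trade lengths on that line. Then $\ell(\pm u)\le\frac32$. Let $Z=\sum_u[-u/2,u/2]$, so that $h_Z(w)=\frac12\sum_u|\langle w,u\rangle|$ and $\operatorname{rad}Z\le\frac34D$.

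We claim that $h_Z-h_P$ is convex on the nonnegative orthant for each $P\in\mathcal F$. Consider the finitely many hyperplanes $(v-v')^\perp$ for distinct $v,v'\in P$. Take a segment in the open orthant, with direction $e$, that lies in none of them and meets no two distinct ones at the same point.

At a kink of $h_P$ on this segment, all differences of maximizers are normal to one hyperplane. The maximizing face is therefore a segment $[v,v']$, and $v-v'$ is a trade. The slope of $h_P$ jumps by $|\langle e,v-v'\rangle|$. At the same point, the slope of $h_Z$ jumps by at least $|\langle e,u\rangle|\ge|\langle e,v-v'\rangle|$, where $u$ is the generator on that line. So $h_Z-h_P$ is convex on the segment. Such segments are dense, and the claim follows by continuity.

A convex piecewise-linear function is the maximum of its pieces. Hence $h_Z-h_P=h_Q$ on the orthant, where $Q$ is the convex hull of the gradients of the pieces. Thus $Z$ is a $0$-multiple of every menu. Theorem 2 now gives (a) and the upper bound in (b).

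**Lower bound when $D\ge1$.** Scale the price of one trade into the interior of $\Lambda$. Take a short segment centered there and not orthogonal to the trade. Along it, $f''$ has an atom $\beta>0$ at $s=\frac12$. Lemma 3 with $J=[0.45,0.55]$ gives $\Gamma(\varepsilon)\ge(\beta-20\varepsilon)/8$. Considering $\varepsilon\le\beta/40$ and $\varepsilon>\beta/40$ separately yields $\Phi_{T,W}\ge\beta W/40$. Theorem 1 completes (b).

**A moving trade in case (c).** Put $v_0=0$. For an index set $F$ and $i,j\in F$, consider the pairs $(v,w)\in\mathcal V\times\operatorname{int}\Lambda$ such that:

- $v_i\ne v_j$;
- $F$ is exactly the set of indices $l$ maximizing $\langle w,v_l\rangle$;
- $v_l\in[v_i,v_j]$ for all $l\in F$.

These finitely many sets are semialgebraic and account for every trade. A semialgebraic set is a finite union of path-connected sets (Bochnak et al., 1998, §§2.4–2.5). Since $D=\infty$, one of our sets contains a continuous path $(v(\tau),w_\tau)$ along which the line spanned by $u(\tau)=v_i(\tau)-v_j(\tau)$ is not constant. Choose $\tau_0$ at which this line is not locally constant, and write $u_0=u(\tau_0)$.

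Indices outside $F$ are strictly suboptimal at $\tau_0$. Hence there are an open ball $B\subseteq\Lambda$ around $w_{\tau_0}$ and an interval neighborhood $U$ of $\tau_0$ such that, for $\tau\in U$ and $w\in B$, the menu $P(\tau)$ given by $v(\tau)$ satisfies

$$h_{P(\tau)}(w)=\max\{\langle w,v_i(\tau)\rangle,\langle w,v_j(\tau)\rangle\},\qquad\langle u_0,u(\tau)\rangle\ge\tfrac12\|u_0\|_2^2 .$$

Pick $\tau_1\in U$ with $u(\tau_1)$ not parallel to $u_0$. Pick $w'\in B\cap u_0^\perp$ outside $u(\tau_1)^\perp$. For small $\delta>0$, the segment $w(s)=w'+(s-\frac12)\delta u_0$ lies in $B$. The two linear functions above cross at

$$s(\tau)=\frac12-\frac{\langle w',u(\tau)\rangle}{\delta\langle u_0,u(\tau)\rangle},$$

with slope difference at least $\beta=\delta\|u_0\|_2^2/2$. The function $s(\tau)$ is continuous, and $s(\tau_0)=\frac12\ne s(\tau_1)$. So there is an interval $I\subseteq[\frac13,\frac23]$ of positive length, each point of which is a kink of size at least $\beta$ for some menu.

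**Counting kinks.** For $0<\varepsilon\le\beta/72$, choose at least $\beta|I|/(12\varepsilon)$ points of $I$ spaced $12\varepsilon/\beta$ apart. Center an interval $J$ of length $4\varepsilon/\beta$ at each. The intervals $J^*$ are disjoint and lie in $[\frac14,\frac34]$.

For any common $\varepsilon$-multiple, Lemma 3 gives $H''(J^*)\ge\beta/2$ for each of them. Its integral bound then yields $\Gamma(\varepsilon)\ge\beta^2|I|/(192\varepsilon)$. For $\varepsilon>\beta/72$, we have $\varepsilon T\ge\beta\sqrt{WT}/72$. Thus $\Phi_{T,W}=\Omega(\sqrt{WT})$, and Theorem 1 completes (c). □

## E Static-Catalog Proof

**Upper bound.** Let $n'=n+1$ count the candidates, including the fallback. For each window position, keep a counter vector $d\in\mathbb Z^{n'}$, initially zero. At that position, play an available candidate $x$ with the largest counter. When the window closes, subtract $1$ from $d_x$ and add $1$ to $d_y$, where $y$ is the choice of $y^{(W)}$ in that round.

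We claim that $d(A):=\sum_{l\in A}d_l\le\phi(|A|)$ for every set $A$ of candidates, where $\phi(a)=a(n'-a)$. An update increases $d(A)$ only if $y\in A$ and $x\notin A$, and then by one. Before such an update $d_x\ge d_y$, so

$$2d(A)\le d(A\cup\{x\})+d(A\setminus\{y\})\le\phi(|A|+1)+\phi(|A|-1)=2\phi(|A|)-2.$$

The claim follows by induction.

The counters sum to zero, and their positive parts sum to at most $n'^2/4$. Each position's total shortfall is therefore a sum of at most $n'^2/4$ differences of outcomes. In the normalized game, each such difference has $\ell\le2$. By (1), the cost is at most $Wn'^2/2$.

The other upper bound is Corollary 3 of Anonymous (2027), which states that the whole normalized game has minimax cost at most a universal constant times $\sqrt{WT}$.

**Hard catalog.** Let $K=1$, $b_t=\frac12$, $h=\lfloor n/2\rfloor$, $L=h^2$ and $\delta=1/(2L)$. Use the following $2h$ parallel routes.

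| Kind | Consumption | Rewards |
|---|---|---|
| free | $0$ | $i\delta$ for $1\le i<h$ |
| metered | $1$ | $jh\delta$ for $1\le j\le h$ |
| neutral | $1/2$ | $1$ |

Count the fallback as the free route with $i=0$. Every $p\in\{\delta,2\delta,\dots,L\delta\}$ is the reward of a metered route minus that of a free route. To *offer* $p$ is to make only this pair and the fallback available.

**Availability process.** Put $N=\lfloor T/W\rfloor$, $k=\lfloor W/2\rfloor$, and

$$A=\min\Big\{\big\lfloor\sqrt{T/W}\big\rfloor,\Big\lfloor\frac{L-1}2\Big\rfloor\Big\}\ge1,\qquad\kappa=\Big\lfloor\frac{L-1}{2A}\Big\rfloor\ge\frac{L-1}{4A}.$$

Before play, sample a simple random walk $X_0=0,X_1,\dots,X_N$ that is absorbed at $\pm A$, with absorption time $\tau$. Set $\pi_i=(1+\kappa(A+X_i))\delta\le\frac12$. Window $i\le N$ offers $\pi_{i-1}$ for $k$ rounds and then $\pi_i$ for $k$ rounds. In all remaining rounds, only the neutral route and the fallback are available.

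**Expected cost.** Let $p_t$ be the latest value offered up to round $t$. It is a martingale independent of the learner's coins, so $\mathbb E[p_Tg_t(x_t)]=\mathbb E[p_tg_t(x_t)]$. Since $0\le p_T\le\frac12$,

$$\mathbb E\,\mathrm{Cost}\ge\mathbb E\Big[\sum_tr(y_t^{(W)})-\sum_t\big(r(x_t)-p_tg_t(x_t)\big)\Big].$$

In an offer round with free reward $\rho_t$, every candidate has $r-p_tg_t\le\rho_t+p_t/2$. In a neutral round, every candidate has $r-p_tg_t\le1$.

One window-safe sequence takes the metered route in the half with the larger offer, the free route in the other half, and the neutral route elsewhere. In window $i$, its reward exceeds the sum of the preceding bounds by $k|\pi_i-\pi_{i-1}|/2$. Therefore

$$\mathbb E\,\mathrm{Cost}\ge\tfrac12k\kappa\delta\;\mathbb E\min\{\tau,N\}.$$

Now $\mathbb E\min\{\tau,N\}=\mathbb EX_N^2\ge A^2\Pr(\tau\le N)$. Also $\mathbb E\min\{\tau,N\}\ge N\Pr(\tau>N)\ge A^2\Pr(\tau>N)$. So this expectation is at least $A^2/2$.

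Since $k\ge W/3$ and $\kappa\delta\ge3/(32A)$, the expected cost is at least $WA/128$. Some deterministic schedule in the support does at least as badly. Finally, $A\ge\min\{\frac12\sqrt{T/W},\,n^2/25\}$. □

## F Scalar Frontier Proof

Put $w(s)=(1-s,s/2)$. Every point of $\Lambda$ equals $\theta\,w(s)$ for some $s\in[0,1]$ and $\theta\in[0,2]$. Each $f_P$ has slopes in $[-\frac32,0]$, so an $\varepsilon$-heavy interval has $|J|>2\varepsilon/3$. We first prove

$$\Gamma(\varepsilon/2)\le8\varepsilon S(\varepsilon),\qquad\varepsilon S(\varepsilon)\le120\,\Gamma(\varepsilon/4)+90.\tag{3}$$

**Building a multiple.** For $\tau\in[0,1]$, let $v_\tau=(\tau,-2(1-\tau))$, so that $\langle w(s),v_\tau\rangle=\tau-s$. For $a>0$, the support functions of $[0,av_\tau]$ and $[0,-av_\tau]$ both have a kink of size $a$ at $s=\tau$. Their radii are $a\tau$ and $a(1-\tau)$. We always use the one with the smaller radius.

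For every heavy interval $I$, each half $J$ of $I$, and each endpoint $\tau$ of $J$, take such a segment with $a=\varepsilon/|J|$. Let $Z$ be the sum of all these segments. Since $\min\{\tau,1-\tau\}\le m(I)|I|$, each of the four segments of $I$ has radius at most $2\varepsilon m(I)$. Thus $\operatorname{rad}Z\le8\varepsilon S(\varepsilon)$.

Bisect $[0,1]$ repeatedly until no piece is heavy. For $P\in\mathcal F$, let $\tilde f$ interpolate $f_P$ linearly on this partition. On each piece $J$,

$$0\le\tilde f-f_P\le|J|f_P''(J)/4\le\varepsilon/4.$$

Between adjacent pieces $J$ and $J'$, the slope of $\tilde f$ jumps by at most $f_P''(J)+f_P''(J')\le\varepsilon/|J|+\varepsilon/|J'|$. Both pieces are halves of heavy intervals, so the slope of $h_Z\circ w$ jumps there by at least as much.

Hence $h_Z\circ w-\tilde f+\varepsilon/4$ is convex and piecewise affine. Every affine function of $s$ has the form $\langle w(s),q\rangle$, so this function equals $h_Q\circ w$ for a polygon $Q$. Then $h_P+h_Q-h_Z$ lies in $[0,\varepsilon/4]$ on the segment $w([0,1])$, and by homogeneity it lies in $[0,\varepsilon/2]$ on $\Lambda$. This proves the first inequality in (3).

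**Charging heavy intervals.** At each dyadic length, the intervals with $m(J)\le5$ have total weight at most $30$. Heavy ones satisfy $\varepsilon<\frac32|J|$. Together they contribute at most $30\cdot\frac32\sum_{j\ge0}2^{-j}=90$ to $\varepsilon S(\varepsilon)$.

Scan the heavy intervals with $m\ge6$ in order of increasing length. Keep an interval $I$ if $I^*$ is disjoint from the triples of those already kept. Every scanned $J$ can then be charged to a kept $I$ with $|I|\le|J|$ and $\operatorname{dist}(I,J)<2|J|$.

This gives $m(J)\le3+m(I)|I|/|J|$. Since $m(J)\ge6$, it follows that $m(J)\le2m(I)|I|/|J|$. At most five intervals of each length are charged to $I$, so their total weight is at most $20m(I)$.

Let $Z$ be any common $(\varepsilon/4)$-multiple. For each kept $I$, Lemma 3 gives $H''(I^*)\ge\varepsilon/(2|I|)$. On $I^*$ we have $\min\{s,1-s\}\ge(m(I)-2)|I|\ge\frac23m(I)|I|$. The integral bound of Lemma 3 now gives

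$$\sum_{I\text{ kept}}\varepsilon\, m(I)/3\le2\operatorname{rad}Z.$$

So the intervals with $m\ge6$ contribute at most $120\operatorname{rad}Z$ to $\varepsilon S(\varepsilon)$. This proves (3). With Corollary 1, it proves the formula in Theorem 5.

**The family-free controller.** Let $S_t$ be $S$ computed from $P_1,\dots,P_t$. Start with $\varepsilon=1/T$. On seeing $P_t$, double $\varepsilon$ until $S_t(\varepsilon)\le T/W$. This terminates because $S_t(\varepsilon)=0$ for $\varepsilon\ge\frac32$.

Form $Z_t$ by adding to $Z_{t-1}$ the segments of all currently heavy intervals not yet added at this value of $\varepsilon$. Run Algorithm 1 with these sets. They increase because each segment contains $0$. Each $Z_t$ is an $(\varepsilon/2)$-multiple of $P_t$, because segments from earlier values of $\varepsilon$ can be added to the complement.

Let $\bar\varepsilon$ be the final value of $\varepsilon$. Each value used adds radius at most $8\varepsilon T/W$, so $\operatorname{rad}Z_T\le16\bar\varepsilon T/W$. Theorem 2 gives $\mathrm{Cost}\le25\bar\varepsilon T$.

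If no doubling occurred, this bound is $25$. Otherwise $\varepsilon'=\bar\varepsilon/2$ satisfies $S(\varepsilon')>T/W$ for every family containing the realized menus. By (3),

$$\varepsilon'T\le120\,W\,\Gamma(\varepsilon'/4)+90W.$$

Monotonicity of $\Gamma$ gives $\Phi_{T,W}\ge\min\{W\Gamma(\varepsilon'/4),\varepsilon'T/4\}$. Whichever term is smaller, $\varepsilon'T\le120\Phi_{T,W}+90W$. Theorem 1 finishes the proof. □

**Proof of Corollary 2.** The menu $\{0,(p,-1)\}$ has one kink. It lies at $p/(p+\frac12)\in[\frac12,\frac23]$ and has size $p+\frac12\in[1,\frac32]$. The location is a bi-Lipschitz function of $p$, so the kinks meet order $2^{\alpha j}$ dyadic intervals of length $2^{-j}$. Each of these has $m\asymp2^j$.

Such an interval is heavy if $2^{-j}>\varepsilon$, and is not heavy if $2^{-j}\le2\varepsilon/3$. No other interval is heavy. Thus $S(\varepsilon)\asymp\varepsilon^{-1-\alpha}$ for $\varepsilon\le\frac12$. Minimizing $\varepsilon T+W\varepsilon^{-\alpha}$ in Theorem 5 gives the stated rate for $W+\mathfrak M_{T,W}$. The additive $W$ is absorbed because $\mathfrak M_{T,W}=\Omega(W)$ by Appendix D. □

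## G Virtual-Queue Separation

**Instance.** Let $b_t=\frac12$ and $\Delta=\sqrt{W/T}\le\frac14$. Two unit-consumption routes have rewards $\frac14$ (low) and $\frac14+\Delta$ (high), and exactly one is available in each round. Odd windows offer $W/2$ lows and then $W/2$ highs. Even windows use the reverse order. Highs thus arrive in runs of length $W$ with period $2W$, and $y^{(W)}$ accepts exactly the highs.

**Queue dynamics.** CVQ-Routing accepts when the reward exceeds $\lambda_t$ and rejects when it is smaller, with ties broken arbitrarily. The queue moves by $\pm\eta/2$ and decreases only from a positive multiple of $\eta/2$. The projection is therefore never active, and the total pressure is $\lambda_{T+1}/\eta$. The queue reaches $\frac14$ after $\lceil1/(2\eta)\rceil$ rounds. Afterwards it stays in $[\frac14-\frac\eta2,\ \frac14+\Delta+\frac\eta2]$.

**Small stepsizes.** Suppose $\eta\le8/\sqrt{WT}$, which implies $\eta\le\frac14$. If the queue never reaches $\frac14$, the total pressure is $T/2$. Otherwise the total pressure is at least $\frac1{4\eta}-\frac12\ge\frac1{8\eta}$. In both cases the cost is at least $\sqrt{WT}/128$.

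**Large stepsizes.** Suppose $\eta>8/\sqrt{WT}=8\Delta/W$. The queue reaches $\frac14$ within $T/4$ rounds, and at least $T/(4W)$ complete runs of highs follow.

In each such run, acceptances exceed rejections by at most $2\Delta/\eta+2\le W/2$. So each run contains at least $W/4$ rejections, and the number $n_H$ of rejected highs is at least $T/16$.

Let $n_L$ be the number of accepted lows. The regret is $(\frac14+\Delta)n_H-\frac14n_L$, and the total pressure is $n_L-n_H$. The cost is at least the regret plus one quarter of the total pressure. That sum equals $\Delta n_H\ge\sqrt{WT}/16$. □
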